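# Random-matrix work statistics for weak sudden quenches of quantum cat maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random matrix theory predicts universal work statistics for sudden quenches. We prove such predictions for a chaotic system with no random parameter: a quantum cat map of prime dimension $N$, perturbed by a smooth kick of strength $\varepsilon=N^{-\alpha}\to0$. For almost all primes and $\alpha\to0$, the rescaled work follows the Breit–Wigner law, with a width given by classical correlations. To any prescribed accuracy this covers times up to a small power of $N$, far beyond the Ehrenfest time. The law also holds for $\alpha\to1/2$, for position-dependent kicks and split primes whose period is much longer than $\varepsilon^{-2}$. In the second regime, and in two windows of the first, the accumulated kicks and the echo operators converge jointly to free Brownian motions. The Bessel-function formula of Arrais *et al.* then holds for explicit deterministic Hamiltonians, with an energy cutoff on the Gibbs state. We find the exact crossover to this behavior at the Ehrenfest time. For intermediate $\alpha$ we determine only the scale and tails of the work distribution, again for position-dependent kicks and long periods.

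## I. INTRODUCTION

The quantum fluctuation theorems treat work as a random variable, the difference between the outcomes of two energy measurements [1]. They constrain its distribution but do not determine it. For a sudden quench, the distribution depends on two spectra and on the overlaps between two eigenbases.

Random matrix theory (RMT) replaces these data by an ensemble. Łobejko, Łuczka and Talkner treated independent unitary ensembles [2]. Arrais *et al.* found the characteristic function for all Gaussian ensembles and temperatures [3], and closed by asking whether real quantum chaotic systems show a general behavior as well. For weak quenches the RMT prediction is Wigner's Lorentzian [4], or equivalently golden-rule decay of the Loschmidt amplitude. Numerical and semiclassical work supports it [5,6].

The obstacle to a proof is the time scale. A quench of strength $\varepsilon$ probes times of order $\varepsilon^{-2}$, while the quantum–classical correspondence is controlled only up to the Ehrenfest time, of order $\log N$. The rigorous results known to us stay at logarithmic times [7] or put randomness into the Hamiltonian [8,9]. Freeness, the relation between independent large random matrices, is also expected to emerge from chaotic dynamics [10].

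Cat maps [11] have additional structure. Kurlberg, Rudnick and Rosenzweig computed low moments of their diagonal matrix elements [12,13], and Katz proved a Sato–Tate law for the associated character sum [14]. The closest antecedent of our freeness result is due to Andries, Benatti, De Cock and Fannes [15]. They found free statistics for cat maps on the infinite-dimensional noncommutative torus with a generic deformation parameter. The mechanism, cancellation of commutation phases, is that of Speicher's central limit theorem [16].

Here we treat the perturbed evolution in finite dimension. The main step shows that four-point estimates alone reduce the echo operator to a bounded number of exponentials, at any time of order $\varepsilon^{-2}$ below the period of the map. Arithmetic then determines the joint moments of the exponents.

Section II fixes the model. In Sec. III we derive the work distribution. In Sec. IV we prove convergence to the large-dimension limit of the Gaussian ensembles and locate its onset. Section V states what remains open, and the Appendix treats the longest times.

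## II. BACKGROUND

### A. Work statistics

Let $H$ and $\tilde H$ have eigenvalues $E_n,\tilde E_m$ and orthonormal eigenvectors $\psi_n,\tilde\psi_m$. In the quench $H\to\tilde H$, the outcome $(n,m)$ has probability $p_n|\langle\tilde\psi_m|\psi_n\rangle|^2$, with $p_n\propto e^{-\beta E_n}$. The work is $w=\tilde E_m-E_n$, and its characteristic function is $G(u)=\langle e^{iuw}\rangle$.

For quantum maps $e^{-iH}$ and $e^{-i\tilde H}$, we take the quasienergies in $(-\pi,\pi]$ and reduce $w$ to the same interval. At $\beta=0$ and integer $t$,
$$G(t)=\operatorname{tr}\big(e^{it\tilde H}e^{-itH}\big),\qquad \operatorname{tr}=N^{-1}\operatorname{Tr}.\tag{1}$$
We use the norms $\|B\|_r=(\operatorname{tr}|B|^r)^{1/r}$. They increase with $r$ and obey Hölder's inequality.

### B. Quantum cat maps

Fix $A\in SL_2(\mathbb Z)$ with $|\operatorname{Tr}A|>2$. Assume the usual quantization condition that $A$ is diagonal or antidiagonal modulo 2. Let $\Lambda$ be its expanding eigenvalue and $\mu=\log|\Lambda|$.

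Throughout, $N$ is a large prime and $e_N(n)=e^{2\pi in/N}$. For a row vector $k\in\mathbb Z^2$, define
$$T(k)\psi(n)=e_N(k_2n+k_1k_2/2)\,\psi(n+k_1),\qquad n\in\mathbb F_N,$$
with division modulo $N$. The $N^2$ distinct operators $T(k)$ are orthonormal for $\operatorname{tr}$, and
$$T(k)T(l)=e_N(\omega(k,l)/2)\,T(k+l),\qquad \omega(k,l)=k_1l_2-k_2l_1.\tag{2}$$
The quantum cat map is the unitary $U$, unique up to a phase, with $U^{-1}T(k)U=T(kA)$ [11,12]. The Ehrenfest time is $t_E=\mu^{-1}\log N$. The period $t_P\le N+1$ is the order of $A$ modulo $N$.

A *kick* is a fixed smooth real function $V(z)=\sum_{k\neq0}v(k)e^{2\pi ik\cdot z}$ of the torus point $z=(p,q)$. Its Weyl quantization and the perturbed map are
$$\hat V=\sum_kc(k)T(k),\quad c(k)=(-1)^{k_1k_2}v(k),\qquad U_V=Ue^{-i\varepsilon\hat V}.$$
We study the quench $U_V\to U_{\tilde V}$. The golden-rule range is $N^{-1/2}\ll\varepsilon\ll1$. The only classical input is the Green–Kubo form
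$$\sigma(V,V')=\sum_{s\in\mathbb Z}\int V(A^sz)V'(z)\,dz .$$

Put $\hat V_s=U^{-s}\hat VU^s$. For $x\ge0$ and $t=t(x)=\lceil x/\varepsilon^2\rceil$, the accumulated kick and the echo operator are
$$S_V(x)=\varepsilon\sum_{0\le s<t}\hat V_s,\qquad W_V(x)=U^{-t}U_V^t=e^{-i\varepsilon\hat V_{t-1}}\cdots e^{-i\varepsilon\hat V_0}.\tag{3}$$
Equation (1) becomes $G(t(x))=\operatorname{tr}[W_{\tilde V}(x)^\dagger W_V(x)]$.

The quadratic form $Q(k)=\omega(k,kA)$ is invariant under $A$. Its discriminant $(\operatorname{Tr}A)^2-4$ is not a square, so $Q(k)\ne0$ for $k\neq0$. Deleting the modes with $|k|>N^{1/3}$ changes $\hat V$ by $O(N^{-10})$ in operator norm, which is negligible for $t\le t_P$. We always do so. Every remaining mode has $Q(k)\not\equiv0\pmod N$.

### C. Basic tools from RMT

Gaussian random matrices converge in large dimension to a *semicircular family* [17], whose moments are
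$$\operatorname{tr}(\mathsf s_1\cdots\mathsf s_r)=\sum_{\pi\ \text{noncrossing}}\ \prod_{\{i,j\}\in\pi}\operatorname{tr}(\mathsf s_i\mathsf s_j).\tag{4}$$
Here $\pi$ runs over pairings, and two pairs $\{i,j\},\{i',j'\}$ cross if $i<i'<j<j'$. Uncorrelated members of the family are free.

Let $\mathsf s_V(x)$ be the family with covariance $\sigma(V,V')\min(x,x')$. It drives Biane's free unitary Brownian motion [18],
$$d\mathsf w_V=-i\,d\mathsf s_V\,\mathsf w_V-\tfrac12\sigma(V,V)\mathsf w_V\,dx,\qquad \mathsf w_V(0)=1.$$
If $\Delta_b$ denotes the increment over $[(b-1)x/K,\,bx/K)$, then
$$\mathsf w_V(x)=\lim_{K\to\infty}e^{-i\Delta_K\mathsf s_V}\cdots e^{-i\Delta_1\mathsf s_V}\quad\text{in }\|\cdot\|_2.\tag{5}$$
Indeed, each factor differs from the corresponding multiplicative increment of $\mathsf w_V$ by a term of 2-norm $O(K^{-1})$ and trace $O(K^{-2})$. By freeness, the inner product of $\mathsf w_V(x)$ with the product splits into $K$ factors $1+O(K^{-3/2})$.

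## III. DETERMINISTIC APPROACH TO THE CHARACTERISTIC FUNCTION OF WORK

Call the prime $N$ *regular* if the congruence
$$k_1A^{s_1}+\dots+k_rA^{s_r}\equiv0\pmod N\tag{6}$$
implies equality in $\mathbb Z^2$ whenever $r\le\log\log N$, the entries of the $k_i$ are at most $r$ in modulus, and $0\le s_i\le N^{1/(4r)}$.

Almost every prime is regular. For $N\le Y$, the left side of Eq. (6) ranges over at most $Y^{1/4+o(1)}$ vectors, and a nonzero entry of one of them has $O(Y^{1/4})$ prime factors. Hence there are at most $Y^{1/2+o(1)}$ exceptions. Taking $r=2$ shows that large regular primes have $t_P>N^{1/8}$.

Write $\varepsilon=N^{-\alpha}$. We consider sequences with $N\to\infty$ and $\varepsilon\to0$ of two kinds.

* **Regime A:** $N$ is regular and $\alpha\to0$.
* **Regime B:** $A$ is diagonalizable over $\mathbb F_N$ (the prime is *split*), $\alpha\to1/2$, $\varepsilon^2t_P\to\infty$, and the kicks depend only on $q$.

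Regime B needs $t_P=N^{1-o(1)}$. Under the generalized Riemann hypothesis almost all primes have this property [19]. None of our proofs uses that hypothesis.

Fix two kicks with $\gamma=\frac12\sigma(\tilde V-V,\tilde V-V)>0$.

**Theorem 1.** *In regime A or B, at any fixed $\beta\ge0$, the law of $w/\varepsilon^2$ converges weakly to the Breit–Wigner law*
$$\frac1\pi\frac{\gamma\,dy}{y^2+\gamma^2},\tag{7}$$
*and $G(t(x))\to e^{-\gamma x}$ for every $x\geq0$.*

Since the sequence is arbitrary, regime A has the following uniform meaning. For every accuracy there is a $\delta>0$ such that Eq. (7) holds to that accuracy for all regular $N$ and all $N^{-\delta}\le\varepsilon\le\delta$.

With no condition on $\alpha$ we prove a weaker statement.

**Theorem 2.** *Let $N\to\infty$ through any primes, with $\varepsilon\to0$ and $\varepsilon^2t_P\to\infty$. Let $\beta=0$ and let the kicks depend only on $q$. Then the laws of $w/\varepsilon^2$ are tight, and every limit has characteristic function $1-\gamma|x|+O(|x|^{3/2})$.*

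By Pitman's Tauberian theorem [20], every such limit gives $\{|y|>R\}$ a mass asymptotic to $2\gamma/(\pi R)$, as Eq. (7) does.

Below, $C$ may depend on $A$ and the kicks, but never on $N$ or $\varepsilon$.

### A. Reduction to finitely many time blocks

The first lemma plays the role of the Itô isometry. The point count in its proof is the one used in Ref. [12].

**Lemma 1.** *Let $\|c\|=\sum_k|c(k)|$, let $s,s'$ range over $[0,t_P)$, and let $B=\sum f(s,s')\hat V_s\hat V_{s'}$. Then*
$$\Big\|\sum a(s)\hat V_s\Big\|_2\le\|c\|\,\|a\|_{\ell^2},\qquad \|B-\operatorname{tr}B\|_2\le\sqrt2\,\|c\|^2\|f\|_{\ell^2}.$$
*If $f$ is antisymmetric, then $\operatorname{tr}B=0$.*

*Proof.* By the triangle inequality it suffices to treat single modes $k,l$. Since $Q(k)\not\equiv0$, the vectors $k,kA$ form a basis modulo $N$. The points $kA^s$ are therefore distinct, which gives the first bound.

Suppose $kA^s+lA^{s'}\equiv m\not\equiv0$. Then $z=kA^s$ satisfies $Q(z)=Q(k)$ and $Q(m-z)=Q(l)$. The difference of these equations defines a line, which meets the nondegenerate conic $Q(z)=Q(k)$ in at most two points. Thus at most two pairs $(s,s')$ contribute to each $T(m)\ne1$, and orthonormality gives the second bound. The last assertion is cyclicity of the trace. ∎

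The next lemma is a trace-norm version of the sewing argument of rough path theory [21]. Unitarity lets us use it without any moment above the fourth.

**Lemma 2.** *Let $R_1,R_2,\dots$ be Hermitian. For an interval $I$ of indices, set*
$$X_I=\sum_{i\in I}R_i,\qquad Z_I=-\tfrac12\sum_{i,j\in I,\ i>j}[R_i,R_j].$$
*Let $W_I$ be the product of the $e^{-iR_j}$, $j\in I$, with later factors on the left. If $\|X_I\|_4^2+\|Z_I\|_2\le a\,\#I$ for all $I$, then*
$$\|W_I-e^{-iX_I+Z_I}\|_1\le C(a\,\#I)^{3/2}.$$

*Proof.* Take two pairs $(X,Z)$ and $(X',Z')$, each with a Hermitian first member and an anti-Hermitian second member. Suppose both satisfy $\|X\|_4^2+\|Z\|_2\le y\le1$. Duhamel's formula gives
$$D:=e^{-iX+Z}-e^{-iX}=\int_0^1e^{\theta(-iX+Z)}Ze^{-i(1-\theta)X}d\theta .$$
Both unitaries in the integral are within $2\sqrt y$ of $1$ in 2-norm. Hence $\|D\|_2\le y$ and $\|D-Z\|_1\le Cy^{3/2}$. With errors measured in 1-norm,
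$$e^{-iX'+Z'}e^{-iX+Z}-e^{-iX'}e^{-iX}=D'e^{-iX+Z}+e^{-iX'}D=Z'+Z+O(y^{3/2}).$$
The third derivative in $\theta$ of $e^{-i\theta X'}e^{-i\theta X}-e^{-i\theta(X'+X)}$ has 1-norm at most $2(\|X\|_3+\|X'\|_3)^3$. Taylor's formula therefore yields
$$e^{-iX'+Z'}e^{-iX+Z}=e^{-i(X'+X)}+Z'+Z-\tfrac12[X',X]+O(y^{3/2}).\tag{8}$$

Split $I$ into an earlier part $J$ and a later part $J'$. Then $X_I=X_{J'}+X_J$ and $Z_I=Z_{J'}+Z_J-\frac12[X_{J'},X_J]$. Apply Eq. (8) to these two parts, and also to $(X_I,Z_I)$ and $(0,0)$. If $d(I)$ denotes the norm to be bounded, unitarity gives
$$d(I)\le d(J)+d(J')+C(a\,\#I)^{3/2}.$$
This inequality is trivial when $a\,\#I>1$. For single indices $d=0$. Choose each part to contain at least a third of $I$. Induction finishes the proof, because $(1/3)^{3/2}+(2/3)^{3/2}<1$. ∎

**Proposition 1.** *If $t(x)\le t_P$ and $\varepsilon\le1$, then for every $K\ge1$,*
$$\big\|W_V(x)-e^{-i\Delta_KS_V}\cdots e^{-i\Delta_1S_V}\big\|_1\le C_xK^{-1/4}+CK^2\varepsilon.\tag{9}$$

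*Proof.* At a cost $O(K^2\varepsilon)$ we may move the endpoints so that all $K$ blocks contain $n=\lfloor t(x)/K\rfloor$ steps. Gather the blocks into at most $2\sqrt K$ consecutive groups, each of at most $m=\lceil\sqrt K\rceil$ blocks.

In each group apply Lemma 2 twice. First take the $R_i$ to be the single steps $\varepsilon\hat V_s$, and then take them to be the block sums. Lemma 1 verifies the hypothesis, with $a=C\varepsilon^2$ and $a=C\varepsilon^2n$ respectively.

The two resulting exponents differ only by the commutators between times in the same block. By Lemma 1 this difference has 2-norm at most $C\varepsilon^2n\sqrt m$. The exponential is 1-Lipschitz on anti-Hermitian matrices, so the error per group is at most
$$C(\varepsilon^2nm)^{3/2}+C\varepsilon^2n\sqrt m\le C_xK^{-3/4}.$$
Summing over the groups proves Eq. (9). ∎

### B. Moments of the accumulated kicks

Once $K$ is fixed, Lemma 1 lets us replace the kicks by trigonometric polynomials, with an error that is uniformly as small as we wish. Replacing a frequency $k$ by $kA^j$, for fixed $j$, changes a block sum by $O(\varepsilon)$ in operator norm.

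We may therefore assume that the frequencies lie in a fixed finite symmetric set $\mathcal K$ with at most one element in each $A$-orbit. This leaves $\sigma$ unchanged, and the quantization condition makes $(-1)^{k_1k_2}$ constant on orbits. Thus
$$\sigma(V,V')=\sum_{k\in\mathcal K}c(k)c'(-k).\tag{10}$$

Fix $k_1,\dots,k_r\in\mathcal K$ and bounded intervals $I_1,\dots,I_r\subset[0,\infty)$, and put
$$Y_i=\varepsilon\sum_{\varepsilon^2s\in I_i}T(k_iA^s).$$
A pairing is *admissible* if $k_i=-k_j$ for each of its pairs $e=\{i<j\}$. For such a pair write $k_e=k_i$ and $I_e=I_i\cap I_j$.

**Proposition 2.** *In regime A,*
$$\operatorname{tr}(Y_1\cdots Y_r)=\sum_{\pi\ \rm admissible}\varepsilon^r\sum_{(s_e):\ \varepsilon^2s_e\in I_e}\ \prod_{e\times f}e_N\big(\omega(k_eA^{s_e},k_fA^{s_f})\big)+o(1).\tag{11}$$
*The product runs over crossing pairs, with $e$ opening first. In regime B,*
$$\operatorname{tr}(Y_1\cdots Y_r)=\sum_{\substack{\pi\ \rm admissible\\ \rm noncrossing}}\ \prod_{e\in\pi}|I_e|+o(1).\tag{12}$$
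*In both regimes, $\operatorname{tr}(U^mY_1\cdots Y_r)\to0$ for fixed $m\ne0$ and $r\geq0$.*

*Proof.* Regime B is treated in the Appendix. In regime A, only solutions of Eq. (6) contribute to the trace. The times are $N^{o(1)}$, so regularity makes these exact equalities. To apply the definition, pad the list of frequencies with zeros if necessary.

Let $a(k)$ be the expanding coordinate of $k$, so that $a(kA)=\Lambda a(k)$. It vanishes at no nonzero integer vector, because the eigendirections are irrational.

Order the times of a solution decreasingly. Suppose the first $j$ lie within a constant $L_j$ of the largest time $s_*$, starting with $L_1=0$. Their contribution to $\sum a(k_i)\Lambda^{s_i-s_*}$ belongs to a finite set. If it is nonzero, it is bounded away from zero, and the next time must lie within a constant $L_{j+1}$ of $s_*$. Hence some initial segment of bounded diameter sums to zero. Removing it and repeating, we split the solution into vanishing clusters of bounded diameter.

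Each cluster has at least two terms and $O(\varepsilon^{-2})$ possible positions. Solutions having a cluster of three or more terms therefore contribute $O(\varepsilon)$. A two-term cluster has $k_i=-k_j$ and $s_i=s_j$, by the choice of $\mathcal K$. Solutions belonging to two different pairings contribute $O(\varepsilon^2)$. Finally, commuting partners together by Eq. (2) produces the phases in Eq. (11).

For the last assertion let $B=U^mT(l)$, and use
$$|\operatorname{Tr}B|^2=N^{-1}\sum_{k\in\mathbb F_N^2}\operatorname{Tr}[T(k)BT(-k)B^\dagger].$$
Each product is a multiple of $T(k-kA^{-m})$. For large $N$ the matrix $1-A^{-m}$ is invertible modulo $N$, so only $k=0$ survives and $|\operatorname{Tr}B|=1$. Thus $\operatorname{tr}(U^mY_1\cdots Y_r)=O(\varepsilon^{-r}/N)\to0$. ∎

These moments determine traces of exponentials. Let $R_1,\dots,R_n$ be fixed Hermitian linear combinations of such $Y_i$. Counting pairings gives $\limsup\|R_j\|_r\le C\sqrt r$ for even $r$. By Hölder's inequality, the order-$r$ Taylor remainder of $\operatorname{tr}(U^m\prod_je^{i\theta R_j})$ at $\theta=1$ is at most
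$$\frac1{r!}\Big(\sum_j\|R_j\|_r\Big)^r\le\frac{(Cn\sqrt r)^r}{r!}+o(1).\tag{13}$$
This vanishes as $N\to\infty$ and then $r\to\infty$. We may therefore take limits term by term.

### C. The work distribution

*Proof of Theorem 1.* Start with $\beta=0$, and put $X_b=\Delta_bS_V$ and $\tilde X_b=\Delta_bS_{\tilde V}$. By Proposition 1, up to $O(K^{-1/4})+o(1)$,
$$G(t(x))=\operatorname{tr}\big(e^{i\tilde X_1}\cdots e^{i\tilde X_K}e^{-iX_K}\cdots e^{-iX_1}\big).$$
Expand the exponentials. Only letters from the same block can be paired. The letters of all later blocks lie between the two groups of letters of block $b$, so pairs from different blocks never cross.

Equations (11) and (12) therefore factorize over blocks, whatever the values of the phases. The bound (13) also applies to a product of traces, viewed as a trace on a tensor product. It follows that the last display equals
$$\prod_{b=1}^K\operatorname{tr}\big(e^{i\tilde X_b}e^{-iX_b}\big)+o(1).$$
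Each factor is $1-\frac12\operatorname{tr}(\tilde X_b-X_b)^2+O(K^{-3/2})$, by Taylor's formula and Lemma 1. By Eq. (10), this is $1-\gamma x/K+O(K^{-3/2})+o(1)$. Let $N\to\infty$, remove the trigonometric approximation, and then let $K\to\infty$. We obtain $G(t(x))\to e^{-\gamma x}$.

For $|w|\le\pi$ we have $|n^{-1}\sum_{0\le t<n}e^{itw}|\le\pi/(n|w|)$. Hence
$$\operatorname{Prob}(|w|>2\pi/n)\le\frac2n\sum_{0\le t<n}\big(1-\operatorname{Re}G(t)\big).\tag{14}$$
Taking $n=t(x)$ with $x$ small shows that $w/\varepsilon^2$ is tight. In particular $w\to0$ in probability, so rounding $x/\varepsilon^2$ to an integer is harmless. Lévy's continuity theorem gives Eq. (7).

For fixed $m\ne0$, the $\beta=0$ average of $e^{itw-imE_n}$ is $\operatorname{tr}(W_{\tilde V}^\dagger W_VU^m)+O(\varepsilon)$. The same expansion and the last part of Proposition 2 show that it tends to zero. Thus $E_n$ becomes uniform and independent of $w/\varepsilon^2$. Reweighting by $e^{-\beta E_n}$ does not change the limiting work law. ∎

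*Proof of Theorem 2.* Apply Lemma 2 to the whole interval $[0,t(x))$ for each kick, and then use Eq. (8). The commutators and the $Z$ terms are traceless. For $x\le1$ this gives
$$G(t(x))=1-\tfrac12\operatorname{tr}\big(S_{\tilde V}(x)-S_V(x)\big)^2+O(x^{3/2})+o(1).$$
The frequencies have the form $(0,j)$. If $(0,j)A^s\equiv(0,j')$, invariance of $Q$ forces $j'=\pm j$, and then $A^s\equiv\pm1$. This is impossible for $0<|s|<t_P/2$. Over $\mathbb Z$, the same argument gives $2\gamma=\int(\tilde V-V)^2$. The trace above therefore tends to $2\gamma x$. Tightness and the passage to characteristic functions follow from Eq. (14) as before. ∎

## IV. COMPARISON WITH THE GAUSSIAN ENSEMBLES AND ANALYSIS

Theorem 1 did not need the phases in Eq. (11). They decide whether the system agrees with Gaussian random matrices in all its multitime correlations. We control them in two windows of regime A.

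* **Window A1:** $N\in\mathcal P$ and $\varepsilon^{-2}\le(\log N)^{4/3}$.
* **Window A2:** $\alpha\ge\alpha_0(N)$.

The set of primes $\mathcal P$ has relative density one, and $\alpha_0(N)\to0$. Both depend only on $A$ and are constructed in Lemma 3. Window A2 covers the iterated limit $N\to\infty$, then $\alpha\to0$.

**Theorem 3.** *Assume regime B, or window A2, or window A1 with $\varepsilon^2t_E\to0$. Consider a fixed finite product of operators $W_V(x)^{\pm1}$ and $f(S_V(x))$, with $f$ bounded and continuous. The data $V,x,f$ may vary between factors. Its normalized trace converges to the trace of the same product formed from $\mathsf w_V(x)$ and $\mathsf s_V(x)$.*

In particular, the accumulated kicks obey the semicircle law, and the eigenphases of the echo operator obey Biane's law [18].

**Corollary.** *Under the assumptions of Theorem 3, let $\sigma(V,\tilde V)=0$, and suppose that $a=2\sigma(V,V)^{1/2}$ and $\tilde a=2\sigma(\tilde V,\tilde V)^{1/2}$ are positive. Quench from $H=S_V(1)$ to $\tilde H=S_{\tilde V}(1)$, starting in the Gibbs state restricted to $|E|\le2a$. For every fixed $\beta>0$,*
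$$G(u)\longrightarrow\frac{\beta\,I_1(a(\beta+iu))}{(\beta+iu)\,I_1(a\beta)}\;\frac{2J_1(\tilde au)}{\tilde au}.\tag{15}$$

This is the main formula of Ref. [3] for centered spectra, now with no ensemble. An example is $V=\cos2\pi q$, $\tilde V=\cos4\pi q$. The cutoff discards only $o(N)$ levels. We need it because we do not exclude a few distant eigenvalues.

**Theorem 4.** *In window A1, let $\varepsilon^2t_E\to\vartheta\in[0,\infty]$ and $\sigma(V,V)=1$. The level distribution of $S_V(1)$ converges weakly to the symmetric law with moments*
$$m_{2r}=\sum_\pi\operatorname{Prob}\big(|y_e-y_f|<\vartheta\ \text{ for all crossing }e,f\in\pi\big).\tag{16}$$
*The sum is over pairings of $2r$ points, and the $y_e$ are independent and uniform on $[0,1]$.*

For $\vartheta\ge1$ this law is Gaussian. For $\vartheta\le1$ it has $m_4=2+2\vartheta-\vartheta^2$, so it is the semicircle exactly when $\vartheta=0$. In the limit, kicks closer in time than $t_E$ commute and kicks further apart are free. By Theorem 1, the Breit–Wigner law is unchanged across this transition.

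The proofs use two published estimates.

**(E1)** [22, Proposition 1.13(i)] For fixed $\eta,B>0$ and $4\le h\le\exp((\log Y)^{3/2-\eta})$,
$$\sum_{Y\le N\le2Y,\ N\text{ prime}}e^{2\pi ih/N}=\int_Y^{2Y}\frac{e^{2\pi ih/y}}{\log y}\,dy+O\big(Y(\log Y)^{-B}\big).$$

**(E2)** [23,24] For every $\delta>0$ there is a $\delta'>0$ with the following property. Let $a_j=bg^j+b'g^{-j}$ with $bb'\neq0$. Assume either $b,b',g\in\mathbb F_N$, or $b,g\in\mathbb F_{N^2}$ with $g^{N+1}=1$ and $b'=b^N$. Then, for every interval $J$ with $N^\delta\le\#J\le\operatorname{ord}g$,
$$\Big|\sum_{j\in J}e_N(a_j)\Big|\le C_\delta N^{-\delta'}\#J .$$

**Lemma 3.** *One can choose $\mathcal P$ and $\alpha_0$ so that, in both windows, for fixed $k,l\neq0$, $x>0$ and $t=t(x)$,*
$$\sup_\xi\Big|\sum_{|j|<t}\big[e_N(\omega(kA^j,l))-\mathbf 1_{|j|<t_E}\big]e^{ij\xi}\Big|=o(t).$$

*Proof.* We have $a_j:=\omega(kA^j,l)=b\Lambda^j+b'\Lambda^{-j}$ with $bb'\ne0$. Put $\ell=\lceil(\log N)^{0.9}\rceil$. For $|j|\le t_E-\ell$, the ratio $a_j/N$ tends to zero uniformly. Indices with $\big||j|-t_E\big|\le2\ell$ occur only if $t\ge t_E-2\ell$, and then there are $o(t)$ of them.

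For the remaining indices use van der Corput's differencing inequality. It removes $\xi$ and replaces $a_j$ by $a_{j+d}-a_j$ for fixed $d\ge1$. This is a sequence of the same form, with $k(A^d-1)\neq0$ in place of $k$. It therefore suffices to prove, for each $k,l$, that
$$\sum_{j\in J}e_N(a_j)=o(t)\quad\text{uniformly over intervals }J\subset\{t_E+2\ell\le|j|<t\}.\tag{17}$$

*Window A1.* Average over primes in $[Y,2Y]$, evaluating $\ell$ and $t_E$ at $Y$. Cover $\{t_E+\ell\le|j|\le(\log Y)^{1.4}\}$ by $O((\log Y)^{0.5})$ consecutive intervals of length $\ell$. For distinct $j,j'$ in one interval, $h=|a_j-a_{j'}|$ satisfies
$$C^{-1}Ye^{\mu\ell}\le h\le\exp((\log Y)^{1.45}).$$
By (E1) and an integration by parts, the average of $e_N(h)$ is $O(1/\log Y)$. Each interval sum thus has mean square $O(\ell)$.

Chebyshev's inequality and a union bound show that all these sums are at most $\ell(\log Y)^{-0.1}$, outside a fraction $O((\log Y)^{-0.2})$ of the primes. This gives Eq. (17) on a set of density one. A diagonal argument over the countably many pairs $(k,l)$ gives $\mathcal P$.

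*Window A2.* For large $N$ we have $Q(k)Q(l)\not\equiv0$, so both coefficients of $a_j$ are nonzero modulo $N$. Let $\alpha_0(N)\to0$ so slowly that $N^{\alpha_0}\ge\log N$ and (E2) gives $o(\#J)$ uniformly for $N^{\alpha_0}\le\#J\le t_P$. Shorter intervals contribute $o(t)$, since $t\ge xN^{2\alpha_0}$. ∎

*Proof of Theorems 3 and 4.* If $|u_s|,|u'_s|\le1$, Parseval's identity gives
$$\Big|\sum_{0\le s,s'<t}u_su'_{s'}F(s-s')\Big|\le t\,\sup_\xi\Big|\sum_{|j|<t}F(j)e^{ij\xi}\Big|.$$
In Eq. (11), choose a crossing $e\times f$ and fix all the other times. Its phase depends only on $s_e-s_f$, and every other factor depends on at most one of $s_e,s_f$. By Lemma 3 we may replace the phase by $\mathbf 1_{|s_e-s_f|<t_E}$, with total error $o(1)$. Do this for each crossing in turn.

The result is a Riemann sum. With Eq. (10), it gives the moments (16). They are bounded by the Gaussian moments and hence determine the law. This proves Theorem 4.

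If $\varepsilon^2t_E\to0$, which is automatic in A2, every pairing with a crossing drops out. Equation (12) therefore holds in all cases of Theorem 3. By Eq. (10) it is the moment formula (4) for the family $\mathsf s_V(x)$. By Eq. (13), traces of products of exponentials converge.

Equations (5) and (9) extend the convergence to factors $W_V(x)^{\pm1}$. Finally, approximate each $f$ on a large interval by a trigonometric polynomial bounded by $\sup|f|+1$. Since $\|S_V(x)\|_2$ is bounded, the error in 2-norm is uniformly small. This proves Theorem 3. ∎

*Proof of the Corollary.* The cutoff lies outside the limiting spectrum, so it may be smoothed. The limits of $H$ and $\tilde H$ are free, so the trace defining $G(u)$ factorizes. A semicircle of radius $a$ has Laplace transform $2I_1(az)/(az)$, which gives Eq. (15). ∎

## V. CONCLUSIONS

The question left open in Ref. [3] has an affirmative answer for weakly kicked cat maps of prime dimension, in regimes A and B. The rescaled work law depends on the map and the kicks only through one classical Green–Kubo coefficient. Under the assumptions of Theorem 3, the agreement with Gaussian random matrices extends to all multitime traces of the echoes. The departure from commuting statistics begins exactly at the Ehrenfest time.

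We have not proved the exact law at a fixed exponent $0<\alpha<1/2$. Proposition 1 still applies there, but high moments contain many accidental solutions of Eq. (6), and we cannot show enough cancellation among them. The same two extreme ranges appear in central limit theorems for short character sums [25]. Freeness between windows A1 and A2 also remains open, as does an extension to nonlinear chaotic maps.

## APPENDIX: MOMENTS IN REGIME B

### 1. Matrix elements

Conjugating by the Weil representation, we may assume $A=\operatorname{diag}(g,g^{-1})$ modulo $N$, where $g$ has order $t_P$. Up to a phase, $U\psi(n)=\psi(gn)$. The frequency $(0,j)$ becomes $j(a,b)$ with $ab\ne0$.

An eigenbasis consists of $\delta_0$ and the normalized multiplicative characters $\chi$ of $\mathbb F_N^\times$, extended by $\chi(0)=0$. Put
$$\xi_j(\chi,\chi')=\sqrt N\,\langle\chi|T(ja,jb)|\chi'\rangle .$$
Taking adjoints, and conjugating by $n\mapsto-n$, gives
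$$\xi_{-j}(\chi',\chi)=\overline{\xi_j(\chi,\chi')},\qquad \xi_{-j}(\chi,\chi')=(\chi\chi')(-1)\,\xi_j(\chi,\chi').\tag{A1}$$
Fix characters $\nu,\nu'$, and set $\rho=\bar\nu\nu'$ and $\kappa=j^2ab$. The substitution $y=(n+ja)/n$ yields
$$\xi_j(\chi\nu,\chi\nu')=\frac{N}{N-1}\,\rho(ja)\,e_N(\kappa/2)\,F(\chi),$$
$$F(\chi)=\frac1{\sqrt N}\sum_{y\ne0,1}\chi(y)\,\nu'(y)\,\bar\rho(y-1)\,e_N\!\Big(\frac{\kappa}{y-1}\Big).\tag{A2}$$
Weil's bound gives $|F|\le2$, so $|\xi_j|\le3$. We call $(|j|,\{\nu,\nu'\})$ the *type* of this function of $\chi$.

**Lemma 4.** *Fix $r$ and a bound on the $|j|$, and let $\mathbb E$ be the average over $\chi$. The following estimates are uniform in the types and in $y\in\mathbb F_N^\times$.*

*(a) If some type occurs exactly once in a product of $r$ such functions, then $\mathbb E[\chi(y)\prod\xi]=O(N^{-1/2})$.*

*(b) For $r$ distinct types, $\mathbb E[\chi(y)\prod|\xi|^2]=\mathbf 1_{y=1}+O(N^{-1/2})$.*

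We use the following results of Katz [14]. Let $M_1,\dots,M_m$ be geometrically irreducible perverse sheaves on $\mathbb G_m/\mathbb F_N$, pure of weight zero, none geometrically a shifted Kummer sheaf.

**(K1)** (Chapters 2–6.) Under middle convolution they generate a Tannakian category with reductive groups $G_{\rm geom}\triangleleft G_{\rm arith}\subset\prod GL(d_i)$, where $d_i$ is the Euler characteristic of $M_i$. Each $\chi$ defines a conjugacy class $\mathrm{Fr}_\chi$ in $G_{\rm arith}$, through the action of Frobenius on $H^0(\mathbb A^1_{\bar{\mathbb F}_N},j_{0!}(M\otimes\mathcal L_\chi))$. Call $\chi$ *good* if no $M_i\otimes\mathcal L_\chi$ has inertia invariants at $0$ or $\infty$. For good $\chi$ the eigenvalues are unimodular, and the trace on any object is the Mellin transform of its trace function.

**(K2)** (Corollary 8.3.) If $M_i$ is not geometrically isomorphic to a nontrivial multiplicative translate of itself, then $G_{\rm geom}^0$ acts irreducibly on it.

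**(K3)** (Theorem 28.2.) The generic rank of a convolution of $r$ of these objects or their duals is bounded in terms of $r$, the $d_i$ and their generic ranks.

*Proof of Lemma 4.* Orient each unordered pair $\{\nu,\nu'\}$ once and for all. By Eq. (A1), every function of a given type is a constant multiple of $F$ or $\bar F$. Let $M_i$ be the rank-one sheaf underlying Eq. (A2) for the $i$th type, shifted and normalized to weight zero.

This sheaf is tame at $0$ and $\infty$. Its only singularity in $\mathbb G_m$ is at $1$, with Swan conductor one. Hence $d_i=2$, and no nontrivial translation preserves it. By (K2), the derived group $G'$ of $G_{\rm geom}^0$ maps onto each $SL_2$. This step follows Katz's treatment of the diagonal sum [14, Chapter 14].

Next we show that the eigenvalue ratios of $\mathrm{Fr}_\chi$ on $M_i$, as $\chi$ varies, determine the type. The space in (K1) has three graded pieces: the inertia invariants at $0$, the first cohomology of the middle extension to $\mathbb P^1$, and the Tate-twisted coinvariants at $\infty$. Before normalization, their eigenvalues have moduli $1$, $\sqrt N$ and $N$. The two eigenvalues therefore have different moduli exactly for $\chi\in\{\bar\nu,\bar\nu'\}$. This determines $\{\nu,\nu'\}$.

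At $\chi=\bar\nu'$ the smaller eigenvalue is $\bar\rho(-1)e_N(-\kappa)$. The larger is $N$ if $\rho=1$. Otherwise it is the Gauss sum $-\bar\rho(\kappa)\sum_z\rho(z)e_N(z)$. Equal ratios for $\kappa$ and $\kappa'$ thus imply
$$e_N(\kappa-\kappa')=\rho(\kappa/\kappa').$$
The left side is an $N$th root of unity and the right side an $(N-1)$th root of unity. Hence $\kappa=\kappa'$, which determines $|j|$ for large $N$.

Suppose $G'$ did not map onto $SL_2\times SL_2$ for two distinct types. By Goursat's lemma, the Lie algebra of its image would be the graph of an inner automorphism of $\mathfrak{sl}_2$. The group $G_{\rm arith}$ normalizes this graph. The two components of every $\mathrm{Fr}_\chi$ would then be conjugate in $PGL_2$, which we have just excluded. A subalgebra of $\mathfrak{sl}_2^m$ that maps onto every pair of factors is the whole algebra. Thus $G'=SL_2^m$.

Let $L$ be a summand of a convolution of at most $2r$ of the $M_i$ and their duals, and suppose $L$ has no $G'$-invariants. It has no punctual geometric constituent, since these are one-dimensional representations. Purity and (K3) then bound its trace function by $O(N^{-1/2})$ at every point. By Mellin inversion, the average of $\chi(y)$ times its Mellin transform is $O(N^{-1/2})$. There are at most $2r$ bad characters, and they affect the averages by $O(1/N)$.

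In (a), the element $-1$ of the factor $SL_2$ that occurs once acts as $-1$, so there are no invariants. In (b), write $|F|^2=1+\operatorname{Tr}\operatorname{Ad}(\mathrm{Fr}_\chi)$ and expand. No nonempty product of these adjoint representations has invariants. The remaining term is $\mathbb E\chi(y)=\mathbf 1_{y=1}$. ∎

### 2. Proof of Proposition 2 in regime B

The vectors $Y_i\delta_0$ and $Y_i^\dagger\delta_0$ have bounded norm, because the translates of $\delta_0$ that occur are distinct. Deleting the row and column of $\delta_0$ thus changes $Y_i$ by $O(N^{-1/r})$ in $r$-norm. By Hölder's inequality it suffices to compute the moments of the remaining matrices. Their entries are
$$(Y_i)_{\chi\chi'}=d_i(\bar\chi\chi')\,\xi_{j_i}(\chi,\chi'),\qquad d_i(\rho)=\frac{\varepsilon}{\sqrt N}\sum_{\varepsilon^2s\in I_i}\rho(g)^s .$$
Put $B=\varepsilon^2N$. In regime B we have $B\to\infty$ and $B=N^{o(1)}$. Orthogonality and summation of geometric series give
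$$\max|d_i|\le CB^{-1/2},\qquad\sum_\rho|d_i|^2\le C,\qquad\sum_\rho|d_i|\le CB^{1/2}\log N,\tag{A3}$$
$$\sum_\rho d_i(\rho)d_{i'}(\bar\rho)\to|I_i\cap I_{i'}|,\qquad\sum_\rho\rho(-1)d_i(\rho)d_{i'}(\bar\rho)=0.\tag{A4}$$
The last identity holds because $g^s\ne-1$ for $|s|<t_P/2$.

Up to a constant factor of modulus $1-1/N$, the trace of $U^mY_1\cdots Y_r$ is
$$\sum_{1=\nu_0,\nu_1,\dots,\nu_r=1}\ \prod_{i=1}^rd_i(\bar\nu_{i-1}\nu_i)\ \ \mathbb E\Big[\chi(g^m)\prod_{i=1}^r\xi_{j_i}(\chi\nu_{i-1},\chi\nu_i)\Big].$$
The factor is positive when $m=0$. We evaluate this sum over closed walks by Wigner's method [4].

Walks in which some type occurs once contribute $O\big(N^{-1/2}(B^{1/2}\log N)^r\big)=o(1)$, by Lemma 4(a) and Eq. (A3).

In every other walk each edge is traversed at least twice. Fix the pattern of coincidences among the vertices and choose a spanning tree. The increments along its edges determine the walk. Summing over one increment, with the weights of two traversals of that edge, costs a constant. Every additional traversal, including any loop, supplies a factor $O(B^{-1/2})$. Hence only trees with every edge traversed exactly twice survive. These patterns correspond bijectively to noncrossing pairings.

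The two traversals of an edge have labels $j,-j$ or $j,j$. By Eq. (A1), their product is $|\xi_j|^2$ or $\rho(-1)|\xi_j|^2$ respectively, where $\rho$ is the increment. Lemma 4(b) evaluates the average of $\chi(g^m)\prod|\xi_j|^2$. It tends to zero for fixed $m\neq0$, since then $g^m\ne1$, and to one for $m=0$.

Finally, dropping the condition that the vertices be distinct costs $O(1/B)$, because a coincidence fixes one increment. The sums over increments now factorize. By Eq. (A4), an edge with labels $j,-j$ contributes $|I_e|$ and an edge with labels $j,j$ contributes zero. This is Eq. (12). ∎

## References

[1] M. Campisi, P. Hänggi, and P. Talkner, Rev. Mod. Phys. **83**, 771 (2011).

[2] M. Łobejko, J. Łuczka, and P. Talkner, Phys. Rev. E **95**, 052137 (2017).

[3] E. G. Arrais, D. A. Wisniacki, L. C. Céleri, N. G. de Almeida, A. J. Roncaglia, and F. Toscano, *Quantum work for sudden quenches in Gaussian random Hamiltonians*, arXiv:1802.10559.

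[4] E. P. Wigner, Ann. Math. **62**, 548 (1955).

[5] Ph. Jacquod, P. G. Silvestrov, and C. W. J. Beenakker, Phys. Rev. E **64**, 055203 (2001); T. Prosen and M. Žnidarič, J. Phys. A **35**, 1455 (2002).

[6] D. A. Wisniacki, N. Ares, and E. G. Vergini, Phys. Rev. Lett. **104**, 254101 (2010).

[7] S. Eswarathasan and G. Rivière, J. Inst. Math. Jussieu **16**, 787 (2017).

[8] L. Erdős, J. Henheik, and O. Kolupaiev, *Loschmidt echo for deformed Wigner matrices*, Lett. Math. Phys. (2025).

[9] J. Moy, arXiv:2610.09046 and arXiv:2610.09869.

[10] M. Fava, J. Kurchan, and S. Pappalardi, Phys. Rev. X **15**, 011031 (2025); N. Gómez Brucks, I. García-Mata, and D. A. Wisniacki, arXiv:2610.34615.

[11] J. H. Hannay and M. V. Berry, Physica D **1**, 267 (1980).

[12] P. Kurlberg and Z. Rudnick, Ann. Math. **162**, 489 (2005).

[13] P. Kurlberg, L. Rosenzweig, and Z. Rudnick, arXiv:math/0701685; L. Rosenzweig, arXiv:0909.1410.

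[14] N. M. Katz, *Convolution and Equidistribution: Sato–Tate Theorems for Finite-Field Mellin Transforms* (Princeton University Press, 2012).

[15] J. Andries, F. Benatti, M. De Cock, and M. Fannes, *Multi-time correlations in quantized toral automorphisms*, Rep. Math. Phys. **45** (2000).

[16] R. Speicher, Math. Z. **209**, 55 (1992).

[17] D. Voiculescu, Invent. Math. **104**, 201 (1991); J. A. Mingo and R. Speicher, *Free Probability and Random Matrices* (Springer, 2017).

[18] P. Biane, Fields Inst. Commun. **12**, 1 (1997).

[19] P. Kurlberg, Acta Arith. **110**, 141 (2003).

[20] E. J. G. Pitman, J. Austral. Math. Soc. **8**, 423 (1968).

[21] T. J. Lyons, Rev. Mat. Iberoam. **14**, 215 (1998); D. Feyel, A. de La Pradelle, and G. Mokobodzki, Electron. Commun. Probab. **13**, 24 (2008).

[22] K. Matomäki, M. Radziwiłł, X. Shao, T. Tao, and J. Teräväinen, *Singmaster's conjecture in the interior of Pascal's triangle*, Q. J. Math. **73**, 1137 (2022).

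[23] J. Bourgain, *Mordell's exponential sum estimate revisited*, J. Amer. Math. Soc. **18**, 477 (2005).

[24] J. Bourgain and M.-C. Chang, *A Gauss sum estimate in arbitrary finite fields*, C. R. Math. **342**, 643 (2006).

[25] A. J. Harper, *A note on character sums over short moving intervals*, arXiv:2203.09448.
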